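\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\PP}{\mathcal{P}}
\begin{document}

\noindent\textbf{ON THE SECOND ORDER ASYMPTOTIC THEORY OF SEMI-CLASSICAL
QUANTUM ESTIMATION}\vskip3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Matsumoto\,(2010) showed that an experimenter who measures $n$ samples
separately gains nothing, at the order $1/n$, by coming back to the same sample
several times. We ask at which order a gain appears. For a generic
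one-parameter model of full rank, the least mean square error of such
measurements exceeds the Cram\'er-Rao bound by a term of order $(\log n)/n^2$.
We determine its coefficient, with no restriction on the number of rounds, and
show that two visits to each sample suffice. The coefficient equals that of
one-way measurements for qubits. In higher dimensions it is strictly smaller
for almost every model, and the ratio is unbounded. Separable measurements can
remove the logarithm altogether. We give a geometric criterion for this, sharp
except in a boundary case.

\section*{\normalsize 1. INTRODUCTION}

This paper determines what is gained in quantum state estimation by measuring a
sample partially and returning to it later. Matsumoto\,(2010) called a
measurement \textit{semi-classical} if it acts on each sample separately, in any
finite number of adaptive rounds, and \textit{one-way} if each sample is measured
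only once. He proved that the two classes have the same first order asymptotic
cost. For one parameter this cost is $1/(nJ_\theta)$, where $J_\theta$ is the
quantum Fisher information, and separable and collective measurements do no
better. So the first order theory cannot tell these four classes apart. We show
that the next order distinguishes all of them.

First order optimality of adaptive one-way measurements was studied by Hayashi
and Matsumoto\,(1998), Barndorff-Nielsen and Gill\,(2000), Gill and
Massar\,(2000), and Fujiwara\,(2006). Beyond the first order, Hayashi and
Matsumoto\,(2008) expanded the risk of collective qubit estimators, Du et
al.\,(2026) that of moment estimators for a given observable, and Ning\,(2026)
gave finite sample upperbounds for two-step estimators. Aziz, Smerzi and
Wang\,(2026) found the rate at which locally unbiased block measurements, designed
for a known point, approach the Holevo bound. To our knowledge, no second order
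lowerbound was available for measurements which revisit the samples.

The best measurement depends on $\theta$, and has to be learned from the samples
themselves. In classical sequential design, such learning costs a multiple of
$\log n$ (Lai and Robbins\,(1979)), and logarithmic lowerbounds are obtained by
applying the van Trees inequality at every step (e.g., Goldenshluger and
Zeevi\,(2009)). Our result for one-way measurements is an instance of this
known phenomenon. The main result concerns general semi-classical measurements.
Their optimal local Bayes risk is
\[
\frac{1}{nJ}+\frac{\kappa+o(1)}{J^2}\,\frac{\log n}{n^2},
\]
where $\kappa$ is the least ratio of disturbance to information among partial
measurements of the symmetric logarithmic derivative on a single sample
(Theorem\,\ref{th:sc}). The optimal scheme learns $\theta$ from the
least harmful partial measurement, and completes all the measurements at the end.

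The step by step argument does not give this lowerbound. The number of steps is
unbounded, a step may carry arbitrarily little information, and each step
changes the model seen by the later ones. We therefore measure time by the
quadratic variation of a matrix valued martingale. A summation by parts then reduces
the problem to an inequality for one matrix.

The last topic is separable measurements. Since Bennett et al.\,(1999), they
have been known to outperform local operations and classical communication in
state discrimination. Here they show a threshold (Theorem\,\ref{th:sep}). If the
model has no \textit{focal state}, a kind of center of curvature lying in the state
space, a separable measurement has excess risk $O(n^{-2})$, as collective
measurements do. If there is a focal state of full rank, every separable
measurement pays the logarithm.

We treat one parameter and states of full rank only. The coefficient for
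separable measurements is not determined when it is positive.

\section*{\normalsize 2. QUANTUM ESTIMATION AT THE SECOND ORDER}

\subsection*{\normalsize 2.1. MODEL AND MEASUREMENTS}

Let $\{\rho_\theta\}$ be a one-parameter model on $\mathbb{C}^d$, $d\geq2$, and
let $\theta=0$ be the point of interest. A dot denotes the derivative in the
parameter. Scalars are identified with multiples of $\one$,
$\langle A,B\rangle:=\Re\tr A^\dagger B$, and $\|\cdot\|$ is the corresponding
norm. The \textit{symmetric logarithmic derivative} (SLD) $L_\theta$ and the
quantum Fisher information are given by
$\dot\rho_\theta=\frac12(L_\theta\rho_\theta+\rho_\theta L_\theta)$ and
$J_\theta:=\tr\rho_\theta L_\theta^2$.

\begin{table}[htbp]\centering
\begin{tabular}{|l|}\hline
(M.1)\quad $\theta\to\rho_\theta$ is $C^\infty$ near $0$, and $\rho_0>0$.\\
(M.2)\quad $L_0$ has $d$ distinct eigenvalues.\\\hline
(M.3)\quad Only the scalars commute with both $L_0$ and $\dot L_0$.\rule{0pt}{2.6ex}\\\hline
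\end{tabular}
\caption{Regularity conditions on the model}\label{table}
\end{table}

The conditions in Table\,\ref{table} hold for a smooth model with generic
$(\rho_0,\dot\rho_0,\ddot\rho_0)$. \textit{We always assume (M.1-2), and mention
(M.3) where it is used.} Fix $\eps_0\leq1/2$ such that $\rho_\theta>0$ and
$L_\theta$ has simple spectrum for $|\theta|\leq2\eps_0$. Then $J_\theta>0$ and
$L_\theta=\sum_a\lambda_a(\theta)\Pi_a(\theta)$, with smooth rank one projectors
$\Pi_a(\theta)$. We write $\Pi_a:=\Pi_a(0)$.

We compare four classes of measurements on $\rho_\theta^{\otimes n}$:
\[
\mathrm{ow}\subset\mathrm{sc}\subset\mathrm{sep}\subset\mathrm{all}.
\]
A \textit{semi-classical} measurement (sc) consists of finitely many steps. In
step $t$, an instrument depending on the earlier data acts on a
prescribed sample $i(t)$. Trivial instruments are allowed, so this covers an
adaptive choice of the sample, and a round of Matsumoto\,(2010) is $n$
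consecutive steps. It is \textit{one-way} (ow) if there are $n$ steps and
$i(t)=t$. Let $\PP:=\{F\geq0;\ \tr F=d\}$. A measurement is
\textit{separable} (sep) if it is a coarse graining of a POVM
\begin{equation}
M(\dd\omega)=F_1(\omega)\otimes\cdots\otimes F_n(\omega)\,Q(\dd\omega),
\qquad F_i(\omega)\in\PP. \label{sep}
\end{equation}
Here $Q$ is the law of the data when all the samples are maximally mixed. Coarse
graining never lowers the risk, so we work with (\ref{sep}) itself.

\subsection*{\normalsize 2.2. THE SECOND ORDER COST}

For $\eps\leq\eps_0$, put the prior
$\mu(\theta):=\eps^{-1}\cos^2(\pi\theta/2\eps)$ on $[-\eps,\eps]$. It is
log-concave, vanishes at both ends, and has finite Fisher information.
$\E_\theta$ is the expectation at fixed $\theta$, and
$\EE:=\int\mu(\theta)\E_\theta\,\dd\theta$. For a class $x$, let
$R_n^x(\eps)$ be the infimum of $\EE(T-\theta)^2$ over the measurements in the
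class and all the estimates $T$. Define $K_n^x(\eps)$ by
\[
R_n^x(\eps)=\frac1n\int\frac{\mu}{J_\theta}\,\dd\theta
+\frac{K_n^x(\eps)}{J_0^2}\,\frac{\log n}{n^2}.
\]
We write $K^x=k$ if both $\varliminf_nK_n^x(\eps)$ and $\varlimsup_nK_n^x(\eps)$
tend to $k$ as $\eps\to0$. In effect, the class then wastes $(k/J_0)\log n$
samples. No unbiasedness condition is imposed.

Below, $c,C>0$ and the constants in $O(\cdot)$ may depend on the model and on
auxiliary quantities fixed in a proof. They never depend on $n$, on
$\theta\in[-\eps,\eps]$, or on the number of steps. Dependence on $\eps$ is shown by a
subscript.

\section*{\normalsize 3. THE BASIC SETTING}

\subsection*{\normalsize 3.1. RISK AND LOSS OF INFORMATION}

For any measurement, let $p_\theta$ be the density of the data with respect to
$Q$. Define the score $S:=\partial_\theta\log p_\theta$, the observed information
$W:=-\partial_\theta S$, and the \textit{loss of information}
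\[
D(\theta):=nJ_\theta-\E_\theta S^2=nJ_\theta-\E_\theta W\geq0 .
\]
This is the quantity used in the classical theory of second order efficiency
(Efron\,(1975)). For $0\neq F\geq0$, let
\begin{gather*}
m_\theta(F):=\tr\rho_\theta F,\qquad
s_\theta(F):=\frac{\tr\dot\rho_\theta F}{m_\theta(F)},\qquad
g_\theta(F):=m_\theta(F)s_\theta(F)^2,\\
\Lambda_\theta(F):=\min_{s\in\mathbb{R}}\tr F(L_\theta-s)\rho_\theta(L_\theta-s)
=\tr FL_\theta\rho_\theta L_\theta-g_\theta(F).
\end{gather*}
On $\PP$ we have $c\leq m_\theta\leq C$, and these functions are smooth in
$(\theta,F)$. For (\ref{sep}), $p_\theta=\prod_im_\theta(F_i)$ and
$S=\sum_is_\theta(F_i)$. The normalization of $M$ reads
\begin{equation}
\E_Q\prod_i\tr Y_iF_i=\prod_i\tr Y_i\qquad\text{for all matrices }Y_1,\dots,Y_n.
\label{norm}
\end{equation}
As in Gill and Massar\,(2000), this gives $\E_\theta s_\theta(F_i)s_\theta(F_j)=0$
for $i\neq j$. It also gives
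$\E_\theta[\tr F_iL_\theta\rho_\theta L_\theta/m_\theta(F_i)]=J_\theta$. Hence
\begin{equation}
D(\theta)=\sum_{i=1}^n\E_\theta\frac{\Lambda_\theta(F_i)}{m_\theta(F_i)}.
\label{loss}
\end{equation}

\begin{lemma}\label{lem:risk}
(i) Every estimator satisfies
\begin{equation}
\EE(T-\theta)^2\geq\frac1n\int\frac{\mu}{J_\theta}\dd\theta
+\frac1{n^2}\int\frac{\mu D}{J_\theta^2}\dd\theta+O_\eps(n^{-2}). \label{risk}
\end{equation}
(ii) Let $\eps$ be small. If a sequence of separable measurements satisfies
\begin{equation}
\sup_\theta\E_\theta(W-nJ_\theta)^4=O_\eps(n^2), \label{four}
\end{equation}
then (\ref{risk}) is an equality for the posterior mean.
\end{lemma}

\begin{proof}
(i) This is a weighted van Trees inequality (Gill and Levit\,(1995)). Let
$Z:=(nJ_\theta)^{-1}\{S+\partial_\theta\log(\mu/J_\theta)\}$. We may suppose
$|T|\leq\eps$. Integration by parts gives $\EE(T-\theta)Z=\EE(nJ_\theta)^{-1}$,
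and $\EE Z^2=\EE[(nJ_\theta-D)/(nJ_\theta)^2]+O_\eps(n^{-2})$. Now use
$(T-\theta)^2\geq2(T-\theta)Z-Z^2$.

(ii) For every separable measurement, $|W|,|\partial_\theta W|\leq Cn$. Let $G$
be the set of data for which $W\geq nJ_0/4$ on the whole of $[-\eps,\eps]$. If
$\eps$ is small, $G$ occurs as soon as $W\geq nJ_\theta/2$ at one point $\theta$. So
$P_\theta(G^c)=O_\eps(n^{-2})$ by (\ref{four}). By Theorem\,4.1 of Brascamp and
Lieb\,(1976), a density $e^{-U}$ on an interval with $U''>0$ has variance at
most the mean of $1/U''$. On $G$ this applies to the posterior, with $U''\geq W$.
The risk is thus at most $\EE[1_G/W]+O_\eps(n^{-2})$. Finally,
\[
\frac1W=\frac1{nJ_\theta}+\frac{nJ_\theta-W}{(nJ_\theta)^2}
+\frac{(nJ_\theta-W)^2}{(nJ_\theta)^2W}.
\]
On $G$ the last term contributes $O_\eps(n^{-2})$ by (\ref{four}), and
$\E_\theta[1_G(nJ_\theta-W)]=D(\theta)+O_\eps(n^{-1})$.
\end{proof}

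\subsection*{\normalsize 3.2. COLLECTIVE MEASUREMENT}

For comparison, we verify the expected fact that unrestricted measurements pay
no logarithm.

\begin{lemma}\label{lem:all}
For small $\eps$,
$R_n^{\mathrm{all}}(\eps)=n^{-1}\int\mu J_\theta^{-1}\dd\theta+O_\eps(n^{-2})$.
\end{lemma}

\begin{proof}
The lowerbound is (\ref{risk}). Since $\tr\rho_\theta L_\theta=0$ and
$\tr\rho_\theta\dot L_\theta=-J_\theta$, the equation $\tr\sigma L_u=0$ defines a
smooth function $u=f(\sigma)$ of Hermitian $\sigma$ near $\rho_0$, with
$f(\rho_\theta)=\theta$ and $\nabla f(\rho_\theta)=L_\theta/J_\theta$. After a
smooth cutoff, $f(\sigma)=\int\hat f(X)e^{\ii\tr\sigma X}\dd X$ with $\hat f$
rapidly decreasing. Measure the Hermitian operator
$T:=\int\hat f(X)(e^{\ii X/n})^{\otimes n}\dd X$. Let
$\bar X:=X-\tr\rho_\theta X$. Taylor's formula, and the bound
$|w^n-1-n(w-1)|\leq n^2|w-1|^2$ for $|w|\leq1$, give
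\[
\bigl(\tr\rho_\theta e^{\ii\bar X/n}e^{\ii\bar Y/n}\bigr)^n
=1-\frac{\tr\rho_\theta(\bar X^2+2\bar X\bar Y+\bar Y^2)}{2n}
+O\Bigl(\frac{(1+\|X\|+\|Y\|)^4}{n^2}\Bigr).
\]
Use this for $(X,Y)$, $(X,0)$ and $(0,Y)$. Up to $O(n^{-2})$,
\[
\tr\rho_\theta^{\otimes n}(T-\theta)^2
=-\frac1n\iint\hat f(X)\hat f(Y)e^{\ii\tr\rho_\theta(X+Y)}
\tr\rho_\theta\bar X\bar Y\,\dd X\dd Y
=\frac{\tr\rho_\theta(L_\theta/J_\theta)^2}{n}=\frac1{nJ_\theta},
\]
as asserted.
\end{proof}

\section*{\normalsize 4. SEMI-CLASSICAL MEASUREMENT}

\subsection*{\normalsize 4.1. DEFINITIONS AND MAIN THEOREM}

For Hermitian $X$ and $F\geq0$, define
\begin{equation}
\Gamma_\theta(X,F):=\sup_{H=H^\dagger}
\tr F\bigl(\ii[H,X]-H\rho_\theta^{-1}H\bigr). \label{Gamma}
\end{equation}
By Lemma\,\ref{lem:Gamma} below, $\Gamma_\theta(L_\theta,F)$ is the quantum Fisher
information destroyed by the Kraus operator $\sqrt F$. Put
\[
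h(F):=\Gamma_0(\dot L_0,F),\qquad g(F):=g_0(F).
\]
If $F$ commutes with $L_0$, the outcome $F$ yields the information $g(F)$, and
destroys about $h(F)\theta^2$ when the true value is $\theta$ instead of $0$. Define
\begin{align*}
\kappa&:=\inf\Bigl\{\frac{h(F)}{g(F)};\ F>0,\ [F,L_0]=0,\ g(F)>0\Bigr\},\\
\kappa_\to&:=\frac{\sum_ah(\Pi_a)}{\sum_ag(\Pi_a)}
=\frac1{J_0}\sum_a\min_{s\in\mathbb{R}}\tr\Pi_a(\dot L_0-s)\rho_0(\dot L_0-s).
\end{align*}

\begin{theorem}\label{th:sc}
Suppose (M.1-3) hold. Then
\[
K^{\mathrm{sc}}=\kappa>0,\qquad K^{\mathrm{ow}}=\kappa_\to .
\]
The value $\kappa$ is approached by measurements which act on each sample twice.
Without (M.3), we still have $K^{\mathrm{ow}}=\kappa_\to$, and
$K^{\mathrm{sc}}=0$ if $\kappa=0$.
\end{theorem}

The rest of this section is the proof. By (\ref{Gamma}), $\Gamma_\theta(X,F)$ is
convex and homogeneous of degree one in $F$. It is homogeneous of degree two in
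$X$, and depends on $X$ only through $[X,F]$. Since commutators are traceless,
\begin{equation}
\Gamma_\theta(X,F+\eta)\uparrow\Gamma_\theta(X,F)\qquad(\eta\downarrow0).
\label{mono}
\end{equation}
For $F>0$, maximization of the quadratic function in (\ref{Gamma}) gives
\begin{equation}
\Gamma_\theta(X,F)=\langle b,A_\theta(F)^{-1}b\rangle,\qquad
b:=\tfrac{\ii}{2}[X,F],\qquad
A_\theta(F)H:=\tfrac12(\rho_\theta^{-1}HF+FH\rho_\theta^{-1}), \label{quad}
\end{equation}
where $A_\theta(F)$ is positive definite on the Hermitian matrices.

\begin{lemma}\label{lem:Gamma}
(i) $\Gamma_\theta(X,F)\leq\min_{s\in\mathbb{R}}\tr F(X-s)\rho_\theta(X-s)$, with
equality if $F$ has rank one.

\noindent(ii) Let $F$ be positive definite or of rank one, and let $J_\theta^F$ be the
quantum Fisher information of the model $\sqrt F\rho_\theta\sqrt F/m_\theta(F)$. Then
\[
\tr FL_\theta\rho_\theta L_\theta
=g_\theta(F)+m_\theta(F)J_\theta^F+\Gamma_\theta(L_\theta,F).
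\]
\end{lemma}

\begin{proof}
We drop $\theta$. (i) Expand
$\tr F(X-s-\ii H\rho^{-1})\rho(X-s+\ii\rho^{-1}H)\geq0$. For $F=ee^\dagger$, the
left side vanishes if $He=\ii\rho(X-s)e$. A Hermitian $H$ with this property
exists when $s$ is chosen so that $\Re\,e^\dagger\rho(X-s)e=0$.

(ii) In the rank one case, $J^F=0$ and (i) applies. Let $F>0$ and
$\chi:=\sqrt F\rho\sqrt F$. As $Y$ and $H$ run over the Hermitian matrices,
$\{Y\sqrt F\sqrt\rho\}$ and $\{\ii\sqrt FH\rho^{-1/2}\}$ are orthogonal real
subspaces of dimension $d^2$ each, so they are complementary. The projections of
$\sqrt FL\sqrt\rho$ onto them have squared norms
$\sup_Y(2\tr Y\dot\chi-\tr\chi Y^2)=g(F)+m(F)J^F$ and $\Gamma(L,F)$,
respectively.
\end{proof}

\subsection*{\normalsize 4.2. ADAPTIVE MEASUREMENT AS A MARTINGALE}

We follow a protocol through its cumulative product effects, as is usual in the
study of local discrimination (e.g., Kleinmann, Kampermann and Bru\ss\,(2011)).
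Let the steps be $t=1,\dots,\tau$, and let $\BB_t$ be generated by the data up to
step $t$. Each instrument has a density, with completely positive maps as values,
with respect to a scalar measure. Compose the densities which have acted on the
sample $i$ up to step $t$, apply the adjoint map to $\one$, and normalize the
trace to $d$. This gives a $\BB_t$-measurable $F_{t,i}\in\PP$, with
$F_{0,i}=\one$. Only $F_{t,i(t)}$ changes in step $t$. Denote its values before
and after the step by $F_t^-$ and $F_t^+$. Since instruments preserve the trace,
\begin{equation}
\E_Q[F_t^+|\BB_{t-1}]=F_t^-,\qquad
\frac{\dd P_\theta}{\dd Q}\Big|_{\BB_t}=\prod_im_\theta(F_{t,i}). \label{mart}
\end{equation}
In particular (\ref{sep}) holds with $F_i=F_{\tau,i}$.

The lowerbound uses only this structure, so we may suppose that \textit{every
$F_{\tau,i}$ has rank one}. Indeed, we can add a step in which $F_{\tau,i}$, with
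spectral decomposition $\sum_ae_aP_a$, jumps to $dP_a$ with $Q$-probability
$e_a/d$. This preserves (\ref{mart}), and extra data cannot increase $D$. For a
one-way measurement we merge this splitting with the step on the sample $i$.
Then each $F_{t,i}$ is either $\one$ or of rank one.

For a smooth function $f$ on $\PP$ with $f(\one)=0$, define
\begin{gather*}
\Delta_tf:=\E_Q[f(F_t^+)|\BB_{t-1}]-f(F_t^-),\qquad
X_t[f]:=\sum_i\frac{f(F_{t,i})}{m_\theta(F_{t,i})},\qquad m_t:=m_\theta(F_t^-),\\
q_t:=\Delta_t\|\cdot-\one\|^2=\E_Q\bigl[\|F_t^+-F_t^-\|^2\big|\BB_{t-1}\bigr],
\qquad N_t:=1+\sum_{r\leq t}q_r .
\end{gather*}
Note that $\Delta_t$, $q_t$ and $N_t$ do not depend on $\theta$. By Taylor's formula
and (\ref{mart}),
\begin{equation}
|\Delta_tf|\leq C\|f\|_{C^2}\,q_t,\qquad
\E_\theta\bigl[X_t[f]-X_{t-1}[f]\,\big|\BB_{t-1}\bigr]=\frac{\Delta_tf}{m_t}.
\label{comp}
\end{equation}
Moreover, the $P_\theta$-martingale $X_t[f]-\sum_{r\leq t}\Delta_rf/m_r$ has
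bounded increments, with conditional variances at most $Cq_t$. This is because
$f/m_\theta$ is Lipschitz and the conditional density $m_\theta(F_t^+)/m_t$ is
bounded.

Let $S_t$ and $W_t$ be the score and the observed information of the first $t$
steps. Then $S_t=X_t[\tr\dot\rho_\theta\,\cdot\,]$ and
$W_t=X_t[g_\theta-\tr\ddot\rho_\theta\,\cdot\,]$. Therefore, with
\[
j_t:=\Delta_tg_\theta/m_t=\E_\theta[(S_t-S_{t-1})^2|\BB_{t-1}],\qquad
I_t:=\sum_{r\leq t}j_r ,
\]
both $S_t$ and $W_t-I_t$ are martingales of the above type.

\begin{lemma}\label{lem:err}
Let
\[
e_t:=\frac{q_t}{N_t^2}\bigl(1+|S_{t-1}|+|W_{t-1}-I_{t-1}|\bigr)
+\frac{q_t}{N_t^3}|S_{t-1}|^3 .
\]
Then $\sum_t\E_\theta e_t\leq C$. If every $F_{\tau,i}$ has rank one, then
$\E_\theta\log N_\tau\geq\log n-C$.
\end{lemma}

\begin{proof}
Let $Y$ be $S$ or $W-I$, and let $Y^{(l)}$ retain its increments at the times with
$N_t<2^{l+1}$. As $N_t$ is $\BB_{t-1}$-measurable, $Y^{(l)}$ is a martingale whose
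conditional variances sum to $\langle Y^{(l)}\rangle\leq C2^l$. Theorem\,21.1 of
Burkholder\,(1973) states, in particular, that for any martingale starting at $0$,
\[
\E\max_t|Y_t|^3\leq C\bigl(\E\langle Y\rangle^{3/2}+\E\max_t|Y_t-Y_{t-1}|^3\bigr).
\]
Hence $\E_\theta\max_t|Y^{(l)}_t|^3\leq C2^{3l/2}$. At the times with
$2^l\leq N_t<2^{l+1}$, we have $Y_{t-1}=Y_{t-1}^{(l)}$, and the $q_t$ sum to at most
$2^{l+1}$. These times contribute at most $C2^{-l/2}$, which is summable over
$l\geq0$.

For the second assertion, take $f=\|\cdot-\one\|^2$, which equals $d^2-d$ on the
rank one elements of $\PP$. Then $cn\leq X_\tau[f]\leq Cn$. The variable
$X_\tau[f]-\sum_tq_t/m_t$ has mean zero and variance at most
$C\E_\theta\sum_tq_t\leq C\E_\theta X_\tau[f]\leq Cn$. So $N_\tau\geq cn$ with
probability $1-O(1/n)$, while $N_\tau\geq1$ always.
\end{proof}

\subsection*{\normalsize 4.3. LOWERBOUND}

For $\eta>0$, put $\ell_\theta(F):=\Gamma_\theta(L_\theta,F+\eta)$. By
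(\ref{quad}), this is smooth on $[-2\eps_0,2\eps_0]\times\PP$. It is convex in
$F$ and $\ell_\theta(\one)=0$. By (\ref{mono}) and Lemma\,\ref{lem:Gamma},
$0\leq\ell_\theta\leq\Lambda_\theta$. The next lemma reduces the
lowerbound to an inequality for a single matrix.

\begin{lemma}\label{lem:main}
Let $\mathcal{A}\subset\PP$. Suppose that there are $k,\eta,\delta,B>0$ and a linear
function $z$ with $z(\one)=0$ such that
\begin{equation}
f_\theta(F):=\tfrac12\ddot\ell_\theta(F)+B\ell_\theta(F)
-k\bigl\{g_\theta(F)+\delta\|F-\one\|^2\bigr\}+z(F)\geq0
\qquad(F\in\mathcal{A},\ |\theta|\leq\eps). \label{cert}
\end{equation}
Then $\int\mu D\,\dd\theta\geq(k-o(1))\log n$, uniformly over the processes
(\ref{mart}) which stay in $\mathcal{A}$ and end in rank one matrices.
\end{lemma}

\begin{proof}
Fix $\beta>0$ and $V_0\geq1$. Let $\phi_t(\theta):=\Delta_t\ell_\theta$, which is
nonnegative by convexity. By (\ref{loss}) and (\ref{comp}),
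\[
\int\mu D\,\dd\theta\geq\EE X_\tau[\ell_\theta]=\sum_t\EE\frac{\phi_t}{m_t}=:\Phi .
\]
By (\ref{comp}), $\phi_t$ and its first three derivatives are $O(q_t)$ on
$[-2\eps_0,2\eps_0]$. Hence, for $|\theta|\leq\eps$ and every real $u$,
\begin{equation}
0\leq\phi_t+u\dot\phi_t+\tfrac12u^2\ddot\phi_t+Cq_t|u|^3,\qquad
0\leq\phi_t+u\dot\phi_t+Cq_tu^2. \label{taylor}
\end{equation}
Indeed, for $|u|\leq\eps_0$ these follow from $\phi_t(\theta+u)\geq0$, and otherwise the last
terms dominate. The second inequality implies $\dot\phi_t^2\leq Cq_t\phi_t$.

Define the $\BB_{t-1}$-measurable variables
\[
V_t:=V_0+\sum_{r\leq t}\Bigl(j_r+\frac{\delta q_r}{m_r}\Bigr),\qquad
w_t:=\frac{2}{V_t}-\frac{I_t}{V_t^2}.
\]
Then $cN_t\leq V_t\leq CN_t$ and $|\dot V_t|\leq CN_t$. We use the first inequality
of (\ref{taylor}) with $u=S_{t-1}/V_t$. If $\psi$ is $\BB_{t-1}$-measurable, and
bounded together with $\dot\psi$, integration by parts in $\theta$ gives
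$\EE S_{t-1}\psi=-\EE[\dot\psi+\psi\dot\mu/\mu]$. Let $\zeta:=1+|\dot\mu/\mu|$. The choices
$\psi=\dot\phi_t/(V_tm_t)$ and $\psi=S_{t-1}\ddot\phi_t/(V_t^2m_t)$ yield
\[
\EE\frac{u\dot\phi_t}{m_t}=-\EE\frac{\ddot\phi_t}{V_tm_t}
+O\Bigl(\EE\frac{\zeta|\dot\phi_t|}{N_t}\Bigr),\qquad
\EE\frac{u^2\ddot\phi_t}{m_t}=\EE\frac{W_{t-1}\ddot\phi_t}{V_t^2m_t}
+O\Bigl(\EE\frac{\zeta q_t|S_{t-1}|}{N_t^2}\Bigr).
\]
Since $\dot\phi_t^2\leq Cq_t\phi_t$, the first error is at most
$\beta\,\EE[\phi_t/m_t]+C\,\EE[\zeta^2q_t/N_t^2]$. Replacing $W_{t-1}$ by $I_t$ costs
$O(\EE e_t)$, and so does the cubic term. Therefore
\[
(1+\beta)\,\EE\frac{\phi_t}{m_t}\geq\frac12\EE\frac{w_t\ddot\phi_t}{m_t}
-C\,\EE\zeta^2e_t .
\]
Sum over $t$. Due to Lemma\,\ref{lem:err} and $\int\mu\zeta^2\dd\theta<\infty$,
\begin{equation}
(1+\beta)\Phi\geq\frac12\sum_t\EE\frac{w_t\ddot\phi_t}{m_t}-C_\eps . \label{half}
\end{equation}

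Next, $I_t\geq0$ and $U_t:=V_t-I_t>0$ are nondecreasing in $t$, and
$w_t=(I_t+2U_t)/(I_t+U_t)^2$ is a decreasing function of each. So $w_t$ is
nonincreasing, and $1/V_t\leq w_t\leq2/V_0$. Let $X_t:=X_t[f_\theta]$. Then $X_0=0$, and
$X_t\geq0$ by (\ref{cert}). By (\ref{comp}) and summation by parts,
\[
\sum_t\E_\theta\frac{w_t\Delta_tf_\theta}{m_t}
=\E_\theta\sum_tw_t(X_t-X_{t-1})
=\E_\theta\Bigl[w_\tau X_\tau+\sum_{t<\tau}(w_t-w_{t+1})X_t\Bigr]\geq0 .
\]
Since $\Delta_tz=0$, we have
$\Delta_tf_\theta/m_t=(\frac12\ddot\phi_t+B\phi_t)/m_t-k(V_t-V_{t-1})$. Combining
with (\ref{half}),
\[
\Bigl(1+\beta+\frac{2B}{V_0}\Bigr)\Phi\geq
k\,\EE\sum_t\frac{V_t-V_{t-1}}{V_t}-C_\eps .
\]
The increments of $V_t$ are bounded, so
$\log(V_t/V_{t-1})\leq(V_t-V_{t-1})/V_t+C(1/V_{t-1}-1/V_t)$. Hence the last sum is
at least $\log N_\tau-C$, and the right side is at least $k\log n-C_\eps$ by
Lemma\,\ref{lem:err}. Divide by $\log n$ and let $n\to\infty$, and then let $\beta\to0$ and
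$V_0\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cert}
In each of the following cases, there are $\eta,\delta,B,z$ such that
(\ref{cert}) holds for all small $\eps$.

\noindent(i) (M.3) holds, $0<k<\kappa$, and $\mathcal{A}=\PP$. Moreover, (M.3) implies
$\kappa>0$.

\noindent(ii) $0<k<\kappa_\to$, and $\mathcal{A}$ consists of $\one$ and the rank
one elements of $\PP$.
\end{lemma}

\begin{proof}
(i) Let $F'\in\PP$ commute with $L_0$. For fixed $\eta$, (\ref{quad}) and (M.3)
give
\begin{equation}
h(F'+\eta)\geq c\|[\dot L_0,F']\|^2\geq c\|F'-\one\|^2 . \label{coerc}
\end{equation}
As $g(F')\leq C\|F'-\one\|^2$, this and (\ref{mono}) show $\kappa>0$. Take
$k<k'<\kappa$. Since $g(F'+\eta)=g(F')m_0(F')/(m_0(F')+\eta)$, we can fix $\eta$ so
that $h(F'+\eta)\geq\kappa g(F'+\eta)\geq k'g(F')$ for all such $F'$. By
(\ref{coerc}),
\[
h(F'+\eta)-kg(F')\geq(1-k/k')\,h(F'+\eta)\geq c_1\|F'-\one\|^2,\qquad c_1>0 .
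\]
Now let $F\in\PP$ be arbitrary, and put $F':=\sum_a\Pi_aF\Pi_a$,
$r:=\|F-\one\|$, and $b:=\frac\ii2[L_\theta,F]$. The matrices $b,\dot b,\ddot b$ are
$O(r)$. So (\ref{quad}) gives
\[
\ell_\theta(F)\geq c\|b\|^2,\qquad
\tfrac12\ddot\ell_\theta(F)=\Gamma_\theta(\dot L_\theta,F+\eta)+O(r\|b\|).
\]
By (M.2), $\|F-F'\|\leq C\|[L_0,F]\|\leq C(\|b\|+\eps r)$, and also
$\|F'-\one\|\leq r$. Each of $\Gamma_\theta(\dot L_\theta,F+\eta)$, $g_\theta(F)$
and $\|F-\one\|^2$ is a quadratic form in $F-\one$ with coefficients smooth in
$(\theta,F)$. Each therefore changes by $O(r\|b\|+\eps r^2)$ when $(\theta,F)$ is
replaced by $(0,F')$. Consequently,
\[
\tfrac12\ddot\ell_\theta(F)-kg_\theta(F)\geq c_1r^2-C(r\|b\|+\eps r^2)
\geq\tfrac12c_1r^2-B\ell_\theta(F)
\]
for small $\eps$ and large $B$. This is (\ref{cert}) with $z=0$ and
$\delta=c_1/2k$.

(ii) Let $y_a:=h(d\Pi_a+\eta)-kg(d\Pi_a)$. By (\ref{mono}) and $k<\kappa_\to$, we can fix $\eta$ so that
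$\bar y:=d^{-1}\sum_ay_a>0$. Put
$z(F):=d^{-1}\sum_a(\bar y-y_a)\tr\Pi_aF$. On the compact set of rank one elements
of $\PP$, the only zeros of $\ell_0$ are the $d\Pi_a$. At these points
$\frac12\ddot\ell_0-kg+z=\bar y>0$. So $\frac12\ddot\ell_0+B\ell_0-kg+z$ is
positive on the whole set for large $B$. By continuity, (\ref{cert}) holds there
for small $\delta$ and $\eps$. Finally, $f_\theta(\one)=0$.
\end{proof}

Since $D\geq0$ and $J_\theta=J_0+O(\eps)$, Lemmas\,\ref{lem:risk}(i),
\ref{lem:main} and \ref{lem:cert} give all the lowerbounds of
Theorem\,\ref{th:sc}. When the asserted value is $0$, Lemma\,\ref{lem:risk}(i)
alone suffices.

\subsection*{\normalsize 4.4. ACHIEVABILITY}

Fix a finite POVM $F_x=\sum_ae_{xa}\Pi_a$ of one of two types: (a) $F_x=\Pi_x$, or (b)
every $F_x>0$. Let $\bar h:=\sum_xh(F_x)$, and suppose $\bar g:=\sum_xg(F_x)>0$.
Put $F_x(\vartheta):=\sum_ae_{xa}\Pi_a(\vartheta)$.

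In the first pass, start from $\vartheta_1:=0$. For $i=1,\dots,n$, apply to the
sample $i$ the instrument with Kraus operators $\sqrt{F_x(\vartheta_i)}$. Let
$F^{(i)}$ be the effect observed, and make the Robbins-Monro update
\[
\vartheta_{i+1}:=\text{the point of }[-\eps,\eps]\text{ nearest to }\
\vartheta_i+\frac{\xi_i}{i},\qquad \xi_i:=\frac{s_{\vartheta_i}(F^{(i)})}{\bar g}.
\]
For type (a), stop here; the measurement is one-way. For type (b), make a second
pass. Measure each sample $i$ in an eigenbasis of the SLD, at
$\theta=\vartheta_{n+1}$, of its present model
$\sqrt{F^{(i)}}\rho_\theta\sqrt{F^{(i)}}/m_\theta(F^{(i)})$.

\begin{lemma}\label{lem:ach}
For small $\eps$, this measurement satisfies (\ref{four}) and
$\varlimsup_n\sup_\theta D(\theta)/\log n\leq\bar h/\bar g+C\eps$.
\end{lemma}

\begin{proof}
Let $u_i:=\vartheta_i-\theta$. The $\xi_i$ are bounded, and
\[
\E_\theta[\xi_i|\BB_{i-1}]
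=\frac1{\bar g}\sum_xs_{\vartheta_i}(F_x(\vartheta_i))
\tr(\rho_\theta-\rho_{\vartheta_i})F_x(\vartheta_i)=-(1+O(\eps))u_i,
\qquad
\E_\theta[\xi_i^2|\BB_{i-1}]=\frac{1+O(\eps)}{\bar g}.
\]
Since $|u_{i+1}|\leq|u_i+\xi_i/i|$, the moments $a_i:=\sup_\theta\E_\theta u_i^2$ and
$a_i':=\sup_\theta\E_\theta u_i^4$ satisfy, for $i\geq3$,
\[
a_{i+1}\leq\Bigl(1-\frac{2-C\eps}{i}\Bigr)a_i+\frac{1+C\eps}{\bar g\,i^2},\qquad
a_{i+1}'\leq\Bigl(1-\frac3i\Bigr)a_i'+C\Bigl(\frac{a_i}{i^2}+\frac1{i^3}\Bigr).
\]
By the lemma of Chung\,(1954), $x_{i+1}\leq(1-\alpha/i)x_i+\gamma i^{-p-1}$ with
$\alpha>p>0$ and $\gamma>0$ implies $\varlimsup i^px_i\leq\gamma/(\alpha-p)$. Hence
\begin{equation}
\varlimsup_i\,ia_i\leq(1+C\eps)/\bar g,\qquad a_i'=O(i^{-2}). \label{rm}
\end{equation}

As $F_x(\vartheta_i)$ commutes with $L_{\vartheta_i}$,
\[
\Gamma_\theta(L_\theta,F_x(\vartheta_i))
=\Gamma_\theta(L_\theta-L_{\vartheta_i},F_x(\vartheta_i))
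=(h(F_x)+O(\eps))\,u_i^2 .
\]
Here we used the smoothness of $\Gamma$, which follows from
Lemma\,\ref{lem:Gamma}(i) for type (a) and from (\ref{quad}) for type (b). Summing
Lemma\,\ref{lem:Gamma}(ii) over $x$, we obtain
\[
j_i+\E_\theta\bigl[J_\theta^{F^{(i)}}\big|\BB_{i-1}\bigr]
=J_\theta-(\bar h+O(\eps))\,u_i^2\qquad(i\leq n).
\]
For type (a), $J_\theta^{F^{(i)}}=0$. For type (b), $j_{n+i}$ is the Fisher
information of the second measurement on the sample $i$. For fixed past data,
$J_\theta^{F^{(i)}}-j_{n+i}$ is a nonnegative function of
$\theta\in[-2\eps_0,2\eps_0]$ which vanishes at $\vartheta_{n+1}$. Its second derivative is
bounded, because the states being measured are uniformly positive definite. So it
is $O(u_{n+1}^2)$. In both cases,
\[
nJ_\theta-I_\tau=\sum_{i=1}^n(\bar h+O(\eps))\,u_i^2+O(nu_{n+1}^2)+Y,
\]
where $Y$ is a sum of $n$ bounded martingale differences. The expectation of
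the left side is $D(\theta)$, so (\ref{rm}) gives the bound on $D$. Also,
$|u_i|\leq1$ and (\ref{rm}) give $\|u_i^2\|_{L^4}=O(i^{-1/2})$. Thus the right side has
$L^4$ norm $O(\sqrt n)$. So has $W-I_\tau$, a sum of at most $2n$ bounded
martingale differences. This proves (\ref{four}).
\end{proof}

For type (a), $\bar h/\bar g=\kappa_\to$. For type (b), take $F$ as in the
definition of $\kappa$ and use the POVM $\{\beta F,\one-\beta F\}$. By
(\ref{quad}), $h(\one-\beta F)=O(\beta^2)$, and likewise $g(\one-\beta F)=O(\beta^2)$. So
$\bar h/\bar g\to h(F)/g(F)$ as $\beta\to0$. Apply Lemmas\,\ref{lem:risk}(ii) and
\ref{lem:ach}, let $\eps\to0$ and then $\beta\to0$, and optimize over $F$. This
completes the proof of Theorem\,\ref{th:sc}.

\section*{\normalsize 5. SEPARABLE MEASUREMENT}

\subsection*{\normalsize 5.1. FOCAL STATES AND MAIN THEOREM}

Let $\bar\Pi_a(\theta):=\Pi_a(\theta)-\tr\rho_\theta\Pi_a(\theta)$. We call a density
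matrix $\sigma$ a \textit{focal state} at $\theta$ if
\begin{equation}
\tr\sigma\bar\Pi_a(\theta)=\tr\sigma\,\partial_\theta\bar\Pi_a(\theta)=0
\qquad(a=1,\dots,d). \label{focal}
\end{equation}
The states which the measurement of $L_\theta$ cannot distinguish from
$\rho_\theta$ form an affine slice of the state space. A focal state is a point
where neighboring slices meet, to the first order.

\begin{theorem}\label{th:sep}
(i) If there is no focal state at $0$, then for all small $\eps$,
\[
R_n^{\mathrm{sep}}(\eps)=\frac1n\int\frac{\mu}{J_\theta}\dd\theta+O_\eps(n^{-2}).
\]
(ii) If (M.3) holds and there is a focal state $\sigma>0$ at $0$, then there is
$c>0$ such that $\varliminf_nK_n^{\mathrm{sep}}(\eps)\geq c$ for all small $\eps$.
\end{theorem}

\subsection*{\normalsize 5.2. LOWERBOUND}

We first show that focal states persist near $0$. Each $\dot\Pi_a(0)$ has zero
diagonal in the eigenbasis of $L_0$. Suppose $\sum_a\alpha_a\dot\Pi_a(0)=0$. Differentiating
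$[\sum_a\alpha_a\Pi_a(\theta),L_\theta]=0$, we see that $\sum_a\alpha_a\Pi_a$
commutes with $\dot L_0$, so the $\alpha_a$ are all equal by (M.3). Hence
$\one$, $\bar\Pi_a$ and $\partial_\theta\bar\Pi_a$ $(a<d)$ are linearly independent at
$0$. The equations for $a=d$ are redundant. So the linear system (\ref{focal}),
$\tr\sigma=1$ has a solution $\sigma_\theta\geq c$ for each $\theta$ near $0$.

Divide $[-\eps,\eps]$ into $O(n^{1/4})$ intervals of length at most $n^{-1/4}$. Let
$\theta_*$ be the center of the interval containing $\theta$, and let $P_*$ be the
law of the data of (\ref{sep}) under $\sigma_{\theta_*}^{\otimes n}$. By (\ref{focal}), the
diagonal of $\sigma_{\theta_*}-\rho_\theta$ in the eigenbasis of $L_\theta$ is
$O(n^{-1/2})$. By (M.2), its off-diagonal part is $\ii[H,L_\theta]$ with $H$ Hermitian and
$\|H\|\leq C$. Lemma\,\ref{lem:Gamma}(i), applied to the real multiples of $H$, gives
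$(\tr F\,\ii[H,L_\theta])^2\leq C\Lambda_\theta(F)$ on $\PP$. Therefore
\[
z_i:=\frac{\tr(\sigma_{\theta_*}-\rho_\theta)F_i}{m_\theta(F_i)}
\quad\text{satisfies}\quad
z_i^2\leq C\Bigl(\Lambda_\theta(F_i)+\frac1n\Bigr),\qquad 1+z_i\geq c .
\]
Moreover, $\E_\theta z_i=0$ by (\ref{norm}). Due to (\ref{loss}), the
Kullback-Leibler divergence obeys
\[
\mathrm{KL}(P_\theta\|P_*)=\sum_i\E_\theta[z_i-\log(1+z_i)]
\leq C\sum_i\E_\theta z_i^2\leq C(D(\theta)+1).
\]
We conclude as in redundancy bounds for universal coding (cf.\
Rissanen\,(1984)). The mutual information $I(\theta;\omega)$ is at most the
entropy of $\theta_*$ plus $I(\theta;\omega|\theta_*)$, and the latter is at most
$\int\mu\,\mathrm{KL}(P_\theta\|P_*)\dd\theta$. Thus
\[
I(\theta;\omega)\leq\tfrac14\log n+C\int\mu D\,\dd\theta+C .
\]
By Section\,4.4, it suffices to consider estimators with $\EE(T-\theta)^2\leq C_\eps/n$. The
Gaussian maximizes the entropy for a given second moment, so these satisfy
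$I(\theta;\omega)\geq\frac12\log n-C_\eps$. Hence
$\int\mu D\,\dd\theta\geq c\log n-C_\eps$, and Lemma\,\ref{lem:risk}(i) proves
Theorem\,\ref{th:sep}(ii).

\subsection*{\normalsize 5.3. ACHIEVABILITY}

We construct a POVM whose outcomes describe $n-1$ samples as measured in the
eigenbasis of one $L_u$. The point $u$ is itself part of the outcome, and is
within $O(n^{-1/2})$ of $\theta$.

If there is no focal state, the image of the state space under the linear map in
(\ref{focal}) is a compact convex set missing the origin. By separation, there are real
$\alpha_a,\beta_a$ such that
\[
Z_u:=\sum_a(\alpha_a+\beta_au)\bar\Pi_a(u)=:\sum_a\gamma_a(u)\Pi_a(u)
\]
has $\dot Z_0<0$. For small $\eps$, $-\dot Z_u\geq c$ on $[-\eps,\eps]$. Since
$\tr\rho_\theta Z_\theta=0$, the mean $\tr\rho_\theta Z_u$ has the sign of
$\theta-u$ and modulus at least $c|u-\theta|$.

Let $Z_u^{[n]}$ be the sum of the copies of $Z_u$ acting on the $n$ samples, and let
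$\Psi(y):=(1+e^{-y/\sqrt n})^{-1}$. Then
\begin{equation}
\one=\bigl\{\one-\Psi(Z_{-\eps}^{[n]})\bigr\}
+\int_{-\eps}^{\eps}\bigl\{-\partial_u\Psi(Z_u^{[n]})\bigr\}\dd u
+\Psi(Z_\eps^{[n]}). \label{povm}
\end{equation}
The first and last terms are positive combinations of the products
$\bigotimes_j\Pi_{a_j}(\mp\eps)$. In the middle term, we differentiate one sample at a
time:
\[
-\partial_u\Psi(Z_u^{[n]})=\sum_{i=1}^n\ \sum_{(a_j)_{j\neq i}}
B_u(y)^{(i)}\otimes\bigotimes_{j\neq i}\Pi_{a_j}(u),\qquad
y:=\sum_{j\neq i}\gamma_{a_j}(u).
\]
Here $B_u(y):=-\partial_u\Psi(y+Z_u)$, with $y$ held fixed, acts on the sample $i$.
In the eigenbasis of $Z_u$, its entries are those of $-\dot Z_u$ multiplied by the
divided differences of $\Psi$ at the points $y+\gamma_a(u)$ (Theorem\,V.3.3 of
Bhatia\,(1997)). Since $|(\log\Psi')'|\leq n^{-1/2}$,
\[
B_u(y)=\Psi'(y)\bigl(-\dot Z_u+O(n^{-1/2})\bigr)
\]
uniformly in $u$ and $y$. For large $n$, therefore,
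$0<B_u(y)\leq Cn^{-1/2}e^{-|y|/\sqrt n}$. Thus (\ref{povm}) is a separable POVM. Its
outcomes are $(u,i,(a_j)_{j\neq i})$ for $|u|<\eps$, and $(u,(a_j)_j)$ for
$u=\pm\eps$.

Let $\E_{\theta,u}$ be the expectation under which the $a_j$ are independent with law
$\tr\rho_\theta\Pi_a(u)$. At $u=\pm\eps$, let $y$ be the sum over all $j$. By
Hoeffding's lemma,
\[
\E_{\theta,u}\,e^{\pm2y/\sqrt n}\leq Ce^{-2c\sqrt n|u-\theta|}
\qquad\text{if }\pm(u-\theta)\geq0 .
\]
Also, $\Psi(y)\leq e^{y/\sqrt n}$ and $1-\Psi(y)\leq e^{-y/\sqrt n}$. By Schwarz's
inequality, any function $Y\geq0$ of $u$ and the $a_j$ satisfies
\begin{equation}
\E_\theta Y\leq C\int(\E_{\theta,u}Y^2)^{1/2}e^{-c\sqrt n|u-\theta|}\,\nu(\dd u),
\qquad\nu:=\sqrt n\,\dd u+\delta_{-\eps}+\delta_\eps . \label{cs}
\end{equation}
In particular, $\E_\theta(u-\theta)^2=O(1/n)$. Taking $s=\lambda_a(u)$ in the
definition of $\Lambda_\theta$ gives $\Lambda_\theta(\Pi_a(u))=O((u-\theta)^2)$. The
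exceptional sample $i$ contributes $O(1)$ to (\ref{loss}). Hence $D(\theta)=O(1)$.

It remains to check (\ref{four}). We have $W=W'+O(1)$, where $W'$ is the
contribution of the $a_j$. Under $\E_{\theta,u}$, $W'$ is a sum of $n-1$ or $n$
independent bounded terms with mean
$\sum_ag_\theta(\Pi_a(u))=J_\theta-O((u-\theta)^2)$. For $Y=(W'-nJ_\theta)^4$, this gives
$(\E_{\theta,u}Y^2)^{1/2}\leq C(n^2+n^4|u-\theta|^8)$. So (\ref{cs}) implies
(\ref{four}), and Lemma\,\ref{lem:risk} proves Theorem\,\ref{th:sep}(i).

\section*{\normalsize 6. COMPARISON OF THE FOUR CLASSES}

Let $\Sigma_x,\Sigma_z$ be the spin matrices of spin $j=(d-1)/2$.

\begin{theorem}\label{th:ex}
(i) If $d=2$, then $K^{\mathrm{sc}}=K^{\mathrm{ow}}$.

\noindent(ii) For the model
$\rho_\theta=d^{-1}(\one+\theta\Sigma_z+\frac{\alpha}{2}\theta^2\Sigma_x)$ with
$0<|\alpha|<(d+1)/6$,
\[
K^{\mathrm{sep}}=0,\qquad
\frac{2\alpha^2}{d^2-1}\leq K^{\mathrm{sc}}\leq\frac{3\alpha^2}{d^2-1},\qquad
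K^{\mathrm{ow}}=\alpha^2 .
\]
(iii) If $d\geq3$, then $0<K^{\mathrm{sc}}<K^{\mathrm{ow}}$ for almost every
$(\rho_0,\dot\rho_0,\ddot\rho_0)$.
\end{theorem}

\begin{proof}
(i) If (M.3) fails, then $[L_0,\dot L_0]=0$ and $\kappa=\kappa_\to=0$. In general,
choose a basis in which $L_0$ is diagonal and $\dot L_0$ is real. Let $\sigma_y$ be
the imaginary Pauli matrix, and put
$H_0:=\rho_0\sigma_y\rho_0-\frac12(\tr\rho_0\sigma_y)\rho_0$. Then
$\rho_0^{-1}H_0=\sigma_y\Re\rho_0$, where the real part is taken entrywise. The identity
$\sigma_yY+Y^T\sigma_y=(\tr Y)\sigma_y$ gives
$A_0(F)H_0=\frac12m_0(F)\sigma_y$ for every real diagonal $F$. For
$F=\beta'+\beta L_0>0$, the matrix $\frac\ii2[\dot L_0,F]$ is $\beta$ times a fixed
multiple of $\sigma_y$. By (\ref{quad}), $h(F)$ is a constant times
$\beta^2/m_0(F)$. So is $g(F)=\beta^2J_0^2/m_0(F)$. Thus $h=\kappa g$ on such $F$,
and also on the $\Pi_a$ by (\ref{mono}). Hence $\kappa_\to=\kappa$.

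(ii) Here $L_0=\Sigma_z$, $\dot L_0=\alpha\Sigma_x-\Sigma_z^2$,
$J_0=(d^2-1)/12$, and (M.1-3) hold. Label the eigenvectors of $\Sigma_z$ by
$a=-j,\dots,j$, and let $t_a:=\frac12(j-a)(j+a+1)=2|(\Sigma_x)_{a,a+1}|^2$. For
$F=\sum_ae_a\Pi_a$, maximizing (\ref{Gamma}) entry by entry gives, with $0/0:=0$,
\[
h(F)=\frac{\alpha^2}{2d}\sum_{a<j}t_a\frac{(e_{a+1}-e_a)^2}{e_{a+1}+e_a},\qquad
g(F)=\frac{(\sum_aae_a)^2}{d\sum_ae_a}.
\]
Since $\sum_at_a=dJ_0$, we get $\kappa_\to=\alpha^2$. Taking $F=\one+\beta\Sigma_z$
and $\beta\to0$ gives $\kappa\leq\alpha^2/(4J_0)=3\alpha^2/(d^2-1)$. Conversely,
\[
\sum_aae_a=\sum_{a<j}t_a(e_{a+1}-e_a),\qquad
\sum_{a<j}t_a(e_{a+1}+e_a)=\sum_a\{j(j+1)-a^2\}e_a\leq j(j+1)\sum_ae_a .
\]
By Schwarz's inequality, $\kappa\geq\alpha^2/(2j(j+1))=2\alpha^2/(d^2-1)$.

A focal state $\sigma$ would have all its diagonal entries equal to $1/d$. As
$L_\theta=\sum_a\lambda_a(\theta)\bar\Pi_a(\theta)$, it would also satisfy
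$\tr\sigma\dot L_0=0$, that is, $\alpha\tr\sigma\Sigma_x=J_0$. This is impossible,
because $|\alpha|j<J_0$. So Theorem\,\ref{th:sep}(i) applies.

(iii) By (\ref{mono}), $h(\Pi_a)\geq\kappa g(\Pi_a)$ for each $a$. Thus
$\kappa<\kappa_\to$ unless $h(\Pi_a)g(\Pi_b)=h(\Pi_b)g(\Pi_a)$ for all $a,b$. These
are real analytic equations on the set of triples $(\rho_0,\dot\rho_0,\ddot\rho_0)$
with (M.1-2). This set is connected, since the Hermitian matrices with simple
spectrum form a connected set. The equations fail for the model in (ii) when $d\geq3$, because there
$h(\Pi_a)\propto j(j+1)-a^2$ and $g(\Pi_a)\propto a^2$. So they hold only on a null
set. Finally, (M.3) holds whenever $\dot L_0$ has no zero off-diagonal entry in the
eigenbasis of $L_0$, which is the case almost everywhere.
\end{proof}

Revisiting can even cancel the coefficient completely. Take $d=3$, and replace
$\Sigma_x$ in (ii) by a matrix which couples only the levels $a=0$ and $a=1$. Then
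$F=\one+\Pi_{-1}$ commutes with $\dot L_0$, and $g(F)>0$. Hence
$K^{\mathrm{sc}}=0<K^{\mathrm{ow}}$ by Theorem\,\ref{th:sc}.

The remaining inclusion, $\mathrm{sep}\subset\mathrm{all}$, is seen to be strict in
phase estimation with a noisy qubit,
$\rho_\theta=\frac12(\one+r\cos\theta\,\sigma_x+r\sin\theta\,\sigma_y)$, $0<r<1$.
Here $L_0=r\sigma_y$, $\dot L_0=-r\sigma_x$, $J_\theta=r^2$, and
$h(\Pi_\pm)=(r^2-r^4)/2$. The maximally mixed state is focal. By
Lemma\,\ref{lem:all} and Theorems\,\ref{th:sc}, \ref{th:sep} and \ref{th:ex}(i),
collective measurements attain $1/(nr^2)+O_\eps(n^{-2})$, every separable measurement
loses a positive multiple of $(\log n)/n^2$, and
$K^{\mathrm{sc}}=K^{\mathrm{ow}}=1-r^2$.

\vskip5mm
\noindent\textbf{BIBLIOGRAPHY}\vskip3mm
{\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

Aziz, T., Smerzi, A. and Wang, D., ``Collective measurement size in multiparameter
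quantum sensing,'' arXiv:2612.43993 (2026).

Barndorff-Nielsen, O. E. and Gill, R. D., ``Fisher information in quantum
statistics,'' J. Phys. A 33, 4481--4490 (2000).

Bennett, C. H., et al., ``Quantum nonlocality without entanglement,'' Phys. Rev. A
59, 1070--1091 (1999).

Bhatia, R., ``Matrix Analysis'' (Springer, New York, 1997).

Brascamp, H. J. and Lieb, E. H., ``On extensions of the Brunn-Minkowski and
Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and
with an application to the diffusion equation,'' J. Funct. Anal. 22, 366--389 (1976).

Burkholder, D. L., ``Distribution function inequalities for martingales,'' Ann.
Probab. 1, 19--42 (1973).

Chung, K. L., ``On a stochastic approximation method,'' Ann. Math. Statist. 25,
463--483 (1954).

Du, S., Liu, S., Li, W., Pezz\`e, L., Smerzi, A. and He, Q., ``Finite-shot
sensitivity for moment estimation in quantum metrology,'' arXiv:2606.25920 (2026).

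Efron, B., ``Defining the curvature of a statistical problem (with applications to
second order efficiency),'' Ann. Statist. 3, 1189--1242 (1975).

Fujiwara, A., ``Strong consistency and asymptotic efficiency for adaptive quantum
estimation problems,'' J. Phys. A 39, 12489--12504 (2006).

Gill, R. D. and Levit, B. Y., ``Applications of the van Trees inequality: a Bayesian
Cram\'er-Rao bound,'' Bernoulli 1, 59--79 (1995).

Gill, R. D. and Massar, S., ``State estimation for large ensembles,'' Phys. Rev. A
61, 042312 (2000).

Goldenshluger, A. and Zeevi, A., ``Woodroofe's one-armed bandit problem revisited,''
Ann. Appl. Probab. 19, 1603--1633 (2009).

Hayashi, M. and Matsumoto, K., ``Statistical model with measurement degree of
freedom and quantum physics,'' RIMS Kokyuroku 1055, 96--110 (1998).

Hayashi, M. and Matsumoto, K., ``Asymptotic performance of optimal state estimation
in qubit system,'' J. Math. Phys. 49, 102101 (2008).

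Kleinmann, M., Kampermann, H. and Bru\ss, D., ``Asymptotically perfect discrimination
in the local-operation-and-classical-communication paradigm,'' Phys. Rev. A 84,
042326 (2011).

Lai, T. L. and Robbins, H., ``Adaptive design and stochastic approximation,'' Ann.
Statist. 7, 1196--1221 (1979).

Matsumoto, K., ``On the first order asymptotic theory of quantum estimation,'' arXiv
preprint (May 2010).

Ning, N., ``Constructive finite-sample collective quantum inference,''
arXiv:2611.36341 (2026).

Rissanen, J., ``Universal coding, information, prediction, and estimation,'' IEEE
Trans. Inform. Theory 30, 629--636 (1984).
\par}

\end{document}
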